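# Monotone Weights for Multi-Objective Learning Model Predictive Control: Existence, Universality and PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Objective Learning Model Predictive Controller of Nair, Vallon and Borrelli uses $M$ extra constraints to keep $M$ objectives from increasing between iterations of a task. We study whether weights, held fixed during each iteration, can replace these constraints. For linear systems with strongly convex stage costs and a continuous MPC value function, weights that increase no objective always exist. However, every continuous map from weights to improvements that does not increase the weighted cost is approximated by linear-quadratic tasks of large enough dimension. Finding suitable weights to an accuracy inverse polynomial in $M$ is PPAD-hard, both for unconstrained tasks with polynomial horizon and for constrained tasks at every fixed horizon $N\ge4$. For fixed $M\ge3$, the best deterministic black-box tuner needs $\Theta(\varepsilon^{2-M})$ rollouts to reach accuracy $\varepsilon$, in the worst case over unconstrained tasks with a normalized Lipschitz improvement map.

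## 1 Introduction

When a control task is repeated, earlier executions can be used to design the next one. Learning Model Predictive Control (LMPC) [1] builds a terminal set and a terminal cost from stored trajectories, so that one scalar cost never increases between iterations. For constrained linear-quadratic problems, its fixed points are optimal under a constraint qualification [3].

Nair, Vallon and Borrelli [2] extend the non-increase guarantee to $M$ objectives. Their controller, MO-LMPC, minimizes a weighted sum subject to one additional constraint per objective. Under Slater's condition, their Lemma 1 trades these constraints for a change of weights within a single optimization problem, but the new weights may differ at every time step. Their Section 4 remarks, without proof, that time-invariant weights cannot take the place of the constraints. This leaves open whether one weight vector *per iteration* is enough. There is a reason to want this: as Sec. 4 shows, the constraints can hold the controller on a strictly dominated trajectory.

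Other multi-objective MPC schemes also act at every time step, by reselecting weights [4] or by bounding predicted costs [5, 6, 7]. For exact infinite-horizon linear-quadratic regulation, the dependence of the objectives on the weights is analyzed in [8]. It is also known that parametric convex programs can generate very general functions of the *state* [9, 10]. Our parameter is instead a weight vector, which enters only as a linear combination of fixed costs, and our main construction has no active state or input constraints.

Several of our ideas come from equilibrium theory, with weights in the role of prices. Our existence proof uses the covering argument applied to markets by Gale [11], and fixed points over scalarization weights go back to Negishi [12]. Our universality results are modeled on those of Sonnenschein, Mantel and Debreu [13, 14, 15] and Mas-Colell [16]. The passage from Brouwer maps to lower bounds follows Uzawa [17] and Papadimitriou and Yannakakis [18]. These works concern economies. Here the maps must be generated by a receding-horizon controller acting on a time-invariant linear plant with quadratic costs.

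In this paper, we:

1. prove that, for strongly convex costs and a continuous MPC value function, each iteration admits a weight vector that increases no objective,
2. show that, up to uniform approximation, continuity and non-increase of the weighted cost are the only restrictions on how the objectives of linear-quadratic tasks depend on the weights, if the plant dimension is unrestricted,
3. prove that finding such weights to inverse-polynomial accuracy is PPAD-hard when $M$ is part of the input, and
4. determine, for fixed $M\ge3$ and normalized unconstrained tasks, the worst-case order of the number of rollouts that a deterministic black-box tuner needs.

***Running Example:*** *A crane repeatedly moves containers between the same two positions. Its operator monitors tracking error, energy and load sway, and wants none of them to worsen from one move to the next. The controller software minimizes a weighted sum. The operator can edit the weights between moves but cannot add constraints.*

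*Notation:* $\Delta=\{\alpha\in\mathbb R^M:\alpha\ge0,\ \sum_i\alpha_i=1\}$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. Vector inequalities are componentwise. For a Lipschitz map $g$ on $\Delta$ we write $\|g\|=\max|g|+\operatorname{Lip}(g)$. The space $C^1$ consists of the maps that are continuously differentiable near $\Delta$, with this norm.

## 2 Problem Formulation

We consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{1}$$
where $\mathcal X$ and $\mathcal U$ are compact polytopes containing the origin. Every iteration starts at $x_S$, and the goal is the origin. The stage costs form a vector $h=(h_1,\dots,h_M)$, and a trajectory has the objective vector $V=\sum_{t\ge0}h(x_t,u_t)$. It is *Pareto optimal* if no feasible trajectory from $x_S$ has an objective vector $V'\le V$ with $V'\ne V$.

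At iteration $j$, trajectories $(x^r_t,u^r_t)_{t\ge0}$ for $r=0,\dots,j-1$ have been stored.

**Assumption 1.** Each $h_i$ is finite, nonnegative and strongly convex, with $h_i(0,0)=0$. The stored trajectories are feasible and have finite objective vectors $V^r$.

### 2.1 LMPC with Several Objectives

Let $v^r_t=\sum_{k\ge t}h(x^r_k,u^r_k)$ and define
$$\mathcal E^j=\operatorname{conv}\big(\{(x^r_t,v^r_t):r<j,\ t\ge0\}\cup\{(0,0)\}\big).$$
By Assumption 1 the stored pairs converge to $(0,0)$, so $\mathcal E^j$ is compact. It is the closure of the set of terminal states and interpolated terminal costs used in [2].

A *plan* from a state $x$ consists of $N$ inputs and a vector $v$. The predicted trajectory $(\hat x_k,\hat u_k)$ from $\hat x_0=x$ must satisfy (1) and $(\hat x_N,v)\in\mathcal E^j$. The cost vector of the plan is $J=\sum_{k<N}h(\hat x_k,\hat u_k)+v$.

For $\alpha\in\Delta$, *weighted LMPC* solves
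$$W_\alpha(x_t)=\min\{\alpha\cdot J:\ \text{plans from }x_t\} \tag{2}$$
at each time $t$ and applies the first input. The optimal inputs are unique by strong convexity. MO-LMPC [2] adds to (2) the constraints
$$J\le V^{j-1}\quad(t=0),\qquad J\le J^\star_{t-1}-h(x_{t-1},u_{t-1})\quad(t\ge1), \tag{3}$$
where $J^\star_{t-1}$ is the cost vector of the previously chosen plan.

### 2.2 Fixed Point Problems

We use three published results.

**Fact 1** (Knaster, Kuratowski and Mazurkiewicz [19]). Let $C_1,\dots,C_M\subseteq\Delta$ be closed. If every $\alpha\in\Delta$ lies in some $C_i$ with $\alpha_i>0$, then the sets have a common point.

**Fact 2** (Chen, Deng and Teng [20]). Given an $n\times n$ bimatrix game with rational payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/n$ by deviating.

**Fact 3** (Chen and Deng [21], sharpening [22]). Fix $d\ge2$ and a sufficiently large constant $\ell$. Consider $\ell$-Lipschitz maps $\Phi:[0,1]^d\to[0,1]^d$ that are accessed by evaluation. The deterministic worst-case number of evaluations needed to find $y$ with $|\Phi(y)-y|\le\varepsilon$ is $\Theta(\varepsilon^{1-d})$ as $\varepsilon\to0$.

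## 3 LMPC with One Weight Vector per Iteration

We drop (3) and run (2) with a fixed $\alpha$ throughout iteration $j$. We first recall the standard shifting argument [1, 2].

Write $(x,v)\in\mathcal E^j$ as a convex combination of stored pairs and $(0,0)$. The same combination of inputs and successor pairs gives $u\in\mathcal U$ and $(Ax+Bu,v')\in\mathcal E^j$. Jensen's inequality gives $h(x,u)+v'\le v$. Every plan can therefore be shifted by one step at no extra cost, and trajectory $j-1$ supplies a plan at $t=0$.

It follows that (2) stays feasible and that the quantities
$$\theta_t(\alpha)=\alpha\cdot V^{j-1}-\sum_{k<t}\alpha\cdot h(x_k,u_k)-W_\alpha(x_t)$$
are nonnegative and nondecreasing in $t$.

**Definition 1.** Let $V(\alpha)$ be the closed-loop objective vector of weighted LMPC at iteration $j$. The *improvement map* is $z(\alpha)=V^{j-1}-V(\alpha)$. A weight vector is *$\varepsilon$-monotone* if $z(\alpha)\ge-\varepsilon\mathbf 1$, and *monotone* if $z(\alpha)\ge0$.

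Since $W_\alpha\ge0$, we obtain, with the convention $0\cdot\infty=0$,
$$\alpha\cdot z(\alpha)\ \ge\ \theta_t(\alpha)\ \ge\ 0\qquad\text{for all }\alpha\in\Delta,\ t\ge0. \tag{4}$$
This inequality plays the role of Walras' law.

***Running Example:*** *The vector $z(\alpha)$ lists the savings in tracking error, energy and sway on the next move. By (4) their weighted average is nonnegative. The operator needs each saving to be nonnegative.*

Let $\mathcal F\subseteq\mathcal X$ be the set of states from which a plan exists.

**Assumption 2.** For each $\alpha\in\Delta$, the function $W_\alpha$ is continuous on $\mathcal F$.

The stability proof in [2] also uses continuity of the value function. Assumption 2 holds whenever $\mathcal F$ is a polytope, because a closed convex function is continuous on any polytope in its domain [23, Theorems 10.2 and 20.5]. In particular, it holds if the stored trajectories come to rest in finite time, or if $\mathcal F=\mathcal X$.

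### 3.1 Properties

**Theorem 1 (Existence).** *Let Assumptions 1 and 2 hold, and let $N\ge1$. There is $\alpha\in\Delta$ for which weighted LMPC either strictly decreases every objective or reproduces trajectory $j-1$. In particular, monotone weights exist.*

*Proof.* All plans lie in a compact set, so $W_\alpha(x)$ is Lipschitz in $\alpha$, uniformly in $x$. By Assumption 2, $W$ is then jointly continuous on $\Delta\times\mathcal F$. If $(\alpha^n,x^n)\to(\alpha,x)$, every cluster point of the corresponding optimal plans is a plan from $x$ with weighted cost $W_\alpha(x)$. Since the optimal inputs are unique, the applied input is continuous in $(\alpha,x)$. By induction on $t$, the closed-loop quantities $x_t$, $u_t$ and $\theta_t$ are continuous in $\alpha$.

Suppose first that some $\alpha$ has $\theta_t(\alpha)=0$ for all $t$. If the closed loop has followed trajectory $j-1$ up to time $t$, then $W_\alpha(x_t)=\alpha\cdot v^{j-1}_t$. Continuing along that trajectory is thus optimal, and uniqueness gives $u_t=u^{j-1}_t$. By induction the trajectory is reproduced.

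Otherwise, the increasing open sets $\{\theta_t>0\}$ cover $\Delta$. By compactness there are $T$ and $\theta>0$ with $\theta_T\ge\theta$ on $\Delta$. Let $C_i=\{\alpha:z_i(\alpha)\ge\theta\}$. This set is closed, because $V_i(\alpha)$ is the supremum of its continuous partial sums. By (4), every $\alpha$ lies in some $C_i$ with $\alpha_i>0$. Fact 1 gives $\alpha$ with $z(\alpha)\ge\theta\mathbf 1$. ∎

*Remark 1.* A reproduced trajectory is a fixed point of single-objective LMPC for the cost $\alpha\cdot h$. Suppose that $h_i=x^\top Q_ix+u^\top R_iu$ and that the origin is interior to $\mathcal X\times\mathcal U$. Suppose also that the $(N-1)$-step fixed-endpoint problems along the trajectory satisfy the linear independence constraint qualification. Then the trajectory minimizes $\alpha\cdot V$ by [3, Theorem 2], and it is Pareto optimal because this minimizer is unique. Under these conditions, weights alone strictly improve every objective of any trajectory that is not Pareto optimal.

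*Remark 2.* In [2] only one cost is strongly convex and the weights are positive. In that setting, apply Theorem 1 to the costs $h_i+\delta\sum_kh_k$ with $\delta>0$. This gives positive weights on the original costs, with $\mathbf 1\cdot z\ge0$ and $z_i\ge-\delta\,\mathbf 1\cdot z$. If Assumption 2 holds at every iteration, the increases of any objective over all iterations sum to at most $\delta\,\mathbf 1\cdot V^0$.

Next we ask what else can be said about $z$. If the closed loop minimized $\alpha\cdot V$ exactly, then $z(\alpha)$ would be a subgradient of the convex function $\alpha\cdot z(\alpha)$, and convex optimization could guide the search for weights. We show that a receding horizon destroys this structure, already in the following class.

**Definition 2.** A *quadratic task* is an instance with $j=1$ and a specified horizon, in which:

- $(A,B)$ is controllable, and the origin is interior to $\mathcal X\times\mathcal U$;
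- $h_i=x^\top Q_ix+u^\top R_iu$ with $Q_i,R_i\succ0$;
- the stored trajectory comes to rest at the origin in finite time.

The task is *unconstrained* if, for every $\alpha$, no constraint of $\mathcal X$ or $\mathcal U$ is active in any optimal plan along the closed loop.

Quadratic tasks satisfy Assumptions 1 and 2. We build them from a simpler object.

A *sweep problem* consists of variables $y=(y_1,\dots,y_K)$ split into $K$ blocks, a polyhedron $Y=\{y:Gy\le q\}$ containing $0$, and objectives
$$f_i(y)=y^\top H_iy-2g_i^\top y,\qquad H_i\succeq\mu I,\quad\mu>0.$$
Given $\alpha$, start at $y=0$. For $k=1,\dots,K$ in turn, minimize $\alpha\cdot f$ over the block $y_k$, subject to $y\in Y$. Call the result of this Gauss–Seidel sweep $y(\alpha)$, and call $\zeta(\alpha)=-f(y(\alpha))$ the *sweep map*. The problem is *unconstrained* if $Y$ is the whole space.

Concatenating two sweep problems adds their sweep maps, and multiplying $f$ by a positive constant scales the map. Unconstrained sweep maps therefore form a convex cone. They are rational functions without poles on $\Delta$, so they belong to $C^1$.

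**Lemma 1.** *For every sweep problem with $K$ blocks and every $N\ge K+2$, there is a quadratic task with horizon $N$ and $z=\zeta$. It is unconstrained if the sweep problem is. For every $\alpha$, its closed loop is at rest from time $K+N-1$ on.*

*Proof.* The input is $u=(u(0),u(1),\dots,u(K))$, where $u(0)$ is a scalar and $u(k)$ has the size of $y_k$. The plant is the shift register
$$x_t=(u_{t-1},\dots,u_{t-N+1}),$$
which is controllable. We specify $x_S$ by setting $u_{-1}(0)=1$ and all other input entries at negative times to zero. The stored trajectory applies zero inputs.

Partition the input entries into the groups
$$\xi_s=\big(u_{s-1}(0),\,u_s(1),\,\dots,\,u_{s+K-1}(K)\big),\qquad s\in\mathbb Z.$$
Since $N\ge K+2$, a fixed coordinate selection $\Pi$ satisfies $\Pi x_t=\xi_{t-K}$. The group $\xi_0$ always has the form $(1,y)$.

Set $\gamma=\frac\mu2+\frac2\mu\max_i|g_i|^2$ and $\rho=\frac{\mu}{2N}$, and define
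$$F_i(c,y)=y^\top H_iy-2c\,g_i^\top y+\gamma c^2,$$
$$h_i(x,u)=\rho|x|^2+\rho|u|^2+F_i(\Pi x)-\tfrac\mu2|\Pi x|^2 .$$
Young's inequality gives $F_i(\xi)\ge\frac\mu2|\xi|^2$, so $Q_i,R_i\succ0$.

Every applied input is charged once as an input and $N-1$ times as part of the state. The initial pulse is charged only $N-1$ times. Hence every input sequence has $V_i=\sum_sF_i(\xi_s)-\rho$. Equivalently, with $\xi_0=(1,y)$,
$$V=V^0+f(y)+\sum_{s\ne0}F(\xi_s),\qquad V^0=(\gamma-\rho)\mathbf 1. \tag{5}$$

The sets $\mathcal X$ and $\mathcal U$ bound the absolute value of every entry by $2+\frac2\mu\max_i\|g_i\|_1$. In addition, $\mathcal X$ requires
$$Gy\le cq+(1-c)\mathbf 1\qquad\text{for }(c,y)=\Pi x .$$
The origin is interior, and the stored trajectory is feasible. At time $K$ the last constraint says that $\xi_0=(1,y)$ has $y\in Y$.

Consider any plan at time $t$. Form the groups from the past inputs, the planned inputs, and zeros afterwards. The cost of the zero-input response is convex in the initial state and equals $v^0_k$ at $x^0_k$. At the terminal state it is therefore at most $v$, and (5) gives
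$$\sum_{k<t}h(x_k,u_k)+J\ \ge\ V^0+f(y)+\sum_{s\ne0}F(\xi_s). \tag{6}$$
Equality holds if the terminal pair is $(0,0)$.

The terminal state is $(u_{t+N-1},\dots,u_{t+1})$, and stored states vanish in the components $1,\dots,K$. The terminal constraint thus forces $u_\tau(k)=0$ for $\tau>t$ and $k\ge1$. So for $t<K$, the blocks $y_1,\dots,y_t$ are fixed by the past, $y_{t+1}$ is free subject to $y\in Y$, and the later blocks are zero. For $t\ge K$ all blocks are fixed.

Assume inductively that the past inputs equal the sweep values in $\xi_0$ and vanish elsewhere. Take the plan that gives the free block, if there is one, its sweep value, sets all other inputs to zero, and has terminal pair $(0,0)$. Sweep iterates satisfy $\alpha\cdot f(y)\le0$, so $|y|\le\frac2\mu\max_i|g_i|$. The plan is therefore feasible, and the entry bounds are inactive.

This plan minimizes the $\alpha$-weighted right side of (6) and attains it, so it is optimal. Uniqueness of the optimal inputs completes the induction. By (5), $z(\alpha)=-f(y(\alpha))$. No input is nonzero after time $K-1$, which gives the last claim. ∎

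The next construction moves cost between objectives while leaving the weighted cost almost unchanged. Define
$$\mathcal S=\operatorname{span}\Big\{\alpha\mapsto\frac1{\alpha\cdot p}:\ p\in[1,2]^M\Big\},\qquad(\mathcal Tr)(\alpha)=r(\alpha)-(\alpha\cdot r(\alpha))\mathbf 1 .$$
Note that $\alpha\cdot(\mathcal Tr)(\alpha)=0$ on $\Delta$.

**Lemma 2.** *(i) For $p\in[1,2]^M$, $b\in\mathbb R^M$ and an integer $L\ge1$, there is an unconstrained sweep problem with $3L$ scalar blocks and $\mu=1$ whose sweep map is*
$$\zeta(\alpha)=\frac{b-(\alpha\cdot b)\mathbf 1}{\alpha\cdot p}+\frac{E(\alpha)}L .$$
*Here $E\in C^1$ does not depend on $L$, and $\|E(\alpha)\|_\infty\le30\max(1,\|b\|_\infty)^2$.*

*(ii) For $\psi\in\mathcal S$ and $\eta>0$, there is an unconstrained sweep map $\zeta$ with $\|\alpha\cdot\zeta-\psi^2\|\le\eta$.*

*Proof.* Take a polygonal path $\omega$ in $\mathbb R^M$ that starts at $0$. Divide each segment into $L$ equal steps. This gives points $\omega_0=0,\omega_1,\dots,\omega_K$ with increments $d_k=\omega_k-\omega_{k-1}$. Define the vector of objectives
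$$f(y)=\Big(\big(\textstyle\sum_ky_k\big)^2+|y|^2\Big)\,p-2\sum_k(\omega_k+d_k)\,y_k .$$
Step $k$ of the sweep solves
$$(\alpha\cdot p)\Big(\sum_{l<k}y_l+2y_k\Big)=\alpha\cdot(\omega_{k-1}+2d_k).$$
By induction, $y_k=(\alpha\cdot d_k)/(\alpha\cdot p)$.

Write $\omega_k+d_k=\frac12(\omega_{k-1}+\omega_k)+\frac32d_k$ and substitute into $-f$. The midpoint terms sum exactly to a line integral, so
$$\zeta(\alpha)=\frac2{\alpha\cdot p}\int\omega\;d(\alpha\cdot\omega)-\Big(\frac{\alpha\cdot\omega_K}{\alpha\cdot p}\Big)^2p+\frac{E(\alpha)}L . \tag{7}$$
Here, with $D$ ranging over the displacement vectors of the segments,
$$E(\alpha)=\sum_D\Big[\frac{3\,\alpha\cdot D}{\alpha\cdot p}\,D-\Big(\frac{\alpha\cdot D}{\alpha\cdot p}\Big)^2p\Big],\qquad\|E(\alpha)\|_\infty\le5\sum_D\|D\|_\infty^2 .$$

(i) Use the triangle $0\to b\to\mathbf 1\to0$. With $\beta=\alpha\cdot b$, the integral in (7) equals
$$\tfrac\beta2\,b+\tfrac{1-\beta}2(b+\mathbf 1)-\tfrac12\mathbf 1=\tfrac12(b-\beta\mathbf 1).$$
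Moreover $\omega_K=0$ and $\sum_D\|D\|_\infty^2\le6\max(1,\|b\|_\infty)^2$.

(ii) For the single segment $0\to a\mathbf 1$, the sweep ends with $\sum_ky_k=a/(\alpha\cdot p)$, and (7) gives $\alpha\cdot\zeta=\alpha\cdot E/L$.

Write $\psi=\sum_{l=1}^na_l/(\alpha\cdot p^l)$. Concatenate $n$ single-segment problems with parameters $p=p^l$ and $a=(n+1)a_l$. Let $w_l$ be the sum of the variables of problem $l$. Append a final scalar block $s$, and add
$$s^2-\frac{2s}{n+1}\sum_lw_l$$
to every objective. The quadratic part of each objective is at least
$$|y|^2+\sum_l\Big(w_l-\frac s{n+1}\Big)^2+\Big(1-\frac n{(n+1)^2}\Big)s^2,$$
so it is positive definite.

The earlier steps are unchanged, since $s=0$ during them. The last step sets $s=\psi(\alpha)$ and lowers every objective by $\psi(\alpha)^2$. Hence $\|\alpha\cdot\zeta-\psi^2\|=O(1/L)$. ∎

**Theorem 2 (Universality).** *Let $z:\Delta\to\mathbb R^M$ be continuous, with $\alpha\cdot z(\alpha)\ge0$ for all $\alpha$.*

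*(a) The map $z$ is a uniform limit of improvement maps of unconstrained quadratic tasks. If $z\in C^1$ and $\alpha\cdot z(\alpha)>0$ on $\Delta$, it is also such a limit in the norm $\|\cdot\|$. The dimension and horizon depend on $z$ and on the accuracy.*

*(b) For every fixed $N\ge4$, the map $z$ is a uniform limit of improvement maps of quadratic tasks with horizon $N$. The dimension depends on $z$ and on the accuracy.*

*Proof.* By Lemma 1 it suffices to approximate $z$ by sweep maps, unconstrained in (a) and with two blocks in (b).

(a) We first show that $\mathcal S$ is dense in $C^1$. Taking difference quotients repeatedly shows that its closure contains every partial derivative of $1/(\alpha\cdot p)$ with respect to $p$, at every $p\in(1,2)^M$. At $p=\frac32\mathbf 1$ the denominator is constant on $\Delta$. These derivatives are then nonzero multiples of the monomials in $\alpha$, and polynomials are dense in $C^1$.

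Let $z\in C^1$ with $\alpha\cdot z>0$, and let $\eta>0$. Then $\sqrt{\alpha\cdot z}\in C^1$. By density and Lemma 2(ii), some unconstrained sweep map $\zeta'$ has $\|\alpha\cdot(z-\zeta')\|\le\eta$.

Put $r=z-\zeta'$, so that $r=\mathcal Tr+(\alpha\cdot r)\mathbf 1$. Approximate $r$ in $C^1$ by a finite sum of terms $b/(\alpha\cdot p)$, and apply Lemma 2(i) to each term. Since $\mathcal T$ is linear and continuous, this gives an unconstrained sweep map $\zeta''$ with $\|\mathcal Tr-\zeta''\|\le\eta$. Therefore
$$\|z-(\zeta'+\zeta'')\|\le(1+\sqrt M)\,\eta .$$
For a general continuous $z$, first approximate $z+\eta\mathbf 1$ uniformly by a polynomial map.

(b) Given $\eta>0$, choose $\varrho\in(0,1]$ such that $\|z(a)-z(\alpha)\|_\infty\le\eta$ whenever $|a-\alpha|\le2\varrho$. Choose $a^1,\dots,a^n\in\Delta$ such that every point of $\Delta$ is within $\varrho$ of one of them. Set $b^k=z(a^k)+2\eta\mathbf 1$ and $\delta=\eta/2$.

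The two blocks are $\lambda,w\in\mathbb R^n$, with $Y=\{0\le w\le\lambda,\ \sum_k\lambda_k\le1\}$ and
$$f_i=\delta\sum_k\Big[(|a^k-e_i|^2-5)\lambda_k+\varrho^2\lambda_k^2\Big]+\sum_k\big[\delta w_k^2-b^k_iw_k\big].$$

We have $\sum_i\alpha_i|a^k-e_i|^2=|a^k-\alpha|^2+1-|\alpha|^2\le2$. All partial derivatives of $\alpha\cdot f$ in $\lambda$ are thus negative, and the first step gives $\sum_k\lambda_k=1$. If $\lambda_k>0$, optimality requires its partial derivative to be at most that of a net point nearest to $\alpha$. This gives $|a^k-\alpha|^2\le3\varrho^2$.

For such $k$ we have $\alpha\cdot b^k\ge\alpha\cdot z(\alpha)+\eta\ge2\delta$. The second step therefore sets $w=\lambda$. Consequently $\zeta_i(\alpha)$ is within $6\delta$ of $\sum_k\lambda_kb^k_i$, which is within $3\eta$ of $z_i(\alpha)$. ∎

**Corollary 1.** *Let $S\subseteq\Delta$ be nonempty and closed, and let $\eta>0$. Some unconstrained quadratic task has a set of monotone weights that contains $S$ and lies within distance $\eta$ of $S$.*

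*Proof.* Fix $a\in S$, and let $r(\alpha)=\alpha-a$ and $z=\operatorname{dist}(\cdot,S)\,\mathcal Tr$. Then $\alpha\cdot z=0$, the map $z$ vanishes on $S$, and
$$a\cdot z(\alpha)=-\operatorname{dist}(\alpha,S)\,|\alpha-a|^2\le-\operatorname{dist}(\alpha,S)^3 .$$
Take an improvement map within $\eta^3/2$ of $z+\frac{\eta^3}2\mathbf 1$ in every component. It is nonnegative on $S$. Wherever it is nonnegative, $z\ge-\eta^3\mathbf 1$, so $\operatorname{dist}(\alpha,S)\le\eta$. ∎

### 3.2 Lower Bounds

Theorem 2 does not bound the size of its tasks. The next proof gives tasks of polynomial size whose monotone weights are approximate Nash equilibria of a prescribed game.

**Theorem 3 (Hardness).** *There is an absolute constant $c_0$ for which the following problem is PPAD-hard: given a quadratic task with rational data, $M$ objectives and $V^0=\mathbf 1$, find $M^{-c_0}$-monotone weights. This holds*

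*(a) for unconstrained tasks with horizon polynomial in $M$, and*

*(b) for tasks with any fixed horizon $N\ge4$.*

*In both cases the dimension is polynomial in $M$, and every closed loop is at rest after $2N$ steps.*

*Proof.* We begin with the usual symmetrization. Let $(P,P')$ be a game as in Fact 2, let $O$ be the all-ones matrix, and put
$$M=2n,\qquad\varepsilon=\frac1{24M},\qquad\Gamma=\frac12\begin{pmatrix}0&P+O\\(P'+O)^\top&0\end{pmatrix}\in[0,1]^{M\times M}.$$
For $\alpha\in\Delta$, let $l$ be an index maximizing $(\Gamma\alpha)_l$. Define
$$\sigma_k=(\Gamma\alpha)_l-(\Gamma\alpha)_k\in[0,1],\qquad\operatorname{reg}(\alpha)=\sum_k\alpha_k\sigma_k=(\Gamma\alpha)_l-\alpha^\top\Gamma\alpha .$$

Suppose that $\operatorname{reg}(\alpha)\le4\varepsilon=1/(12n)$, and let $m$ be the sum of the first $n$ entries of $\alpha$. If $m<\frac14$, the first $n$ entries of $\Gamma\alpha$ exceed $\frac38$ and the others are below $\frac14$. This gives $\operatorname{reg}(\alpha)>\frac3{32}>\frac1{12}$, a contradiction. By symmetry, $m\in[\frac14,\frac34]$.

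Normalize the two halves of $\alpha$ to obtain mixed strategies. A deviating player gains at most $2\operatorname{reg}(\alpha)/(m(1-m))<1/n$. It therefore suffices to construct sweep maps for which $\zeta(\alpha)\ge-\varepsilon\mathbf 1$ implies $\operatorname{reg}(\alpha)\le4\varepsilon$.

(a) Concatenate $M+1$ problems from Lemma 2(i), with $L=30(M+1)M^2/\varepsilon^3$ and
$$(p,b)=(\mathbf 1+\varepsilon e_k,\ \Gamma e_k/\varepsilon)\quad(k=1,\dots,M),\qquad(p,b)=(\mathbf 1,\ -\Gamma\mathbf 1/\varepsilon).$$
Each $b$ has $\|b\|_\infty\le M/\varepsilon$. So every component of $\zeta$ is within $\varepsilon$ of the corresponding component of $\mathcal Tr$, where
$$r(\alpha)=-\sum_k\frac{\alpha_k}{1+\varepsilon\alpha_k}\,\Gamma e_k .$$
Since $0\le r(\alpha)+\Gamma\alpha\le\varepsilon\mathbf 1$, we obtain $\zeta_l(\alpha)\le-\operatorname{reg}(\alpha)+2\varepsilon$. This gives the required implication.

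(b) Let $C=2M/\varepsilon$, $\kappa=\varepsilon/(C+1)$ and $\delta=\kappa^2/(4M)$. The first block is $(a,s)\in\mathbb R^M\times\mathbb R$, and the second is $w\in\mathbb R^M$. Take $Y=\{0\le w\le s\mathbf 1-\Gamma a\}$ and
$$f_i=\delta(|a|^2-2a_i)+\delta^2s^2+\delta|w|^2+\mathbf 1\cdot w-Cw_i .$$

The first step minimizes $|a-\alpha|^2+\delta s^2$ subject to $s\ge\max_k(\Gamma a)_k$. Comparison with the feasible point $(\alpha,(\Gamma\alpha)_l)$ gives $|a-\alpha|^2\le\delta$, and hence $\|\Gamma(a-\alpha)\|_\infty\le\kappa/2$. Also $s=\max(0,\max_k(\Gamma a)_k)$. The upper bounds $d_k=s-(\Gamma a)_k$ on $w_k$ therefore satisfy $|d_k-\sigma_k|\le\kappa$.

The second step minimizes $\delta w_k^2+(1-C\alpha_k)w_k$ over $[0,d_k]\subseteq[0,2]$ for each $k$. It sets $w_k=d_k$ whenever $\alpha_k\ge2/C$. Thus
$$\mathbf 1\cdot w\ \ge\sum_{k:\,\alpha_k\ge2/C}\alpha_k(\sigma_k-\kappa)\ \ge\ \operatorname{reg}(\alpha)-\varepsilon-\kappa .$$
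Since $w_l\le d_l\le\kappa$ and $|a|^2-2a_l\ge-1$, we obtain
$$-\zeta_l(\alpha)\ \ge\ \operatorname{reg}(\alpha)-\delta-\varepsilon-(C+1)\kappa\ \ge\ \operatorname{reg}(\alpha)-3\varepsilon .$$
This again gives the required implication.

Finally, apply Lemma 1, with $N=K+2$ in (a) and the given $N$ in (b). Both constructions take polynomial time. The quantities $1/\mu$, $|g_i|$ and hence $\gamma$ are bounded by a fixed power of $M$. Divide all stage costs by $\gamma-\rho$, which leaves the controller unchanged and makes $V^0=\mathbf 1$. Then choose $c_0$ so that $\gamma M^{-c_0}\le\varepsilon$. ∎

In these tasks, one evaluation of $z$ takes at most $2N$ convex quadratic programs. Monotone weights thus exist and are easy to verify, and the difficulty lies in the search. On the same tasks, MO-LMPC obtains non-increase by solving one convex program per time step.

Our last bound needs no complexity assumption. A *rollout* is an exact evaluation of $z(\alpha)$ with the stored data held fixed. A *tuner* is a deterministic algorithm that knows $M$ and $\varepsilon$, accesses the task only through rollouts, and outputs $\varepsilon$-monotone weights.

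***Running Example:*** *Before the next move, the operator tries candidate weights in a simulator that reports only the three savings. Each trial is one rollout.*

**Theorem 4 (Rollout Complexity).** *Fix $M\ge3$. Consider all unconstrained quadratic tasks with $\|z\|\le1$, of any dimension and horizon. On this class, the optimal worst-case number of rollouts of a tuner is $\Theta(\varepsilon^{2-M})$ as $\varepsilon\to0$.*

*Proof.* Let $d=M-1$, and let $\pi_S$ denote the Euclidean projection onto a closed convex set $S$.

*Upper bound.* The map $\Phi(\alpha)=\pi_\Delta(\alpha-z(\alpha))$ is $2$-Lipschitz. Dropping the last coordinate identifies $\Delta$ with a simplex in $[0,1]^d$. Precompose $\Phi$ with the projection of the cube onto this simplex, apply Fact 3, and project the resulting point onto the simplex. After $O(\varepsilon^{1-d})$ rollouts we have $\alpha\in\Delta$ with $|\alpha-\Phi(\alpha)|\le\varepsilon/3$.

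Writing $z$ and $\Phi$ for their values at $\alpha$, the projection inequality gives
$$z\cdot(e_i-\Phi)\ \ge\ (\alpha-\Phi)\cdot(e_i-\Phi)\ \ge\ -\sqrt2\,\varepsilon/3 .$$
By (4) and $|z|\le1$, we also have $z\cdot\Phi\ge-\varepsilon/3$. Hence $z_i\ge-\varepsilon$ for every $i$.

*Lower bound.* Fix a scaled copy $\Omega$ of $[0,1]^d$ in the relative interior of $\Delta$. Fix $\kappa>0$ such that $\Delta$ contains all points of its affine hull within distance $\kappa$ of $\Omega$. For an $\ell$-Lipschitz map $\Phi:\Omega\to\Omega$, define
$$r(\alpha)=\alpha-\Phi(\pi_\Omega\alpha),\qquad\tilde z=\theta\,\mathcal Tr+\varepsilon\mathbf 1 .$$
Choose $\theta>0$, depending only on $M$ and $\ell$, so that $\|\tilde z\|\le\frac12$ for all small $\varepsilon$. Note that $\alpha\cdot\tilde z=\varepsilon>0$.

We claim that, for every finite $S\subset\Delta$, some task in the class has an improvement map *equal* to $\tilde z$ on $S$. Let $\mathcal K\subset\mathbb R^{M|S|}$ be the set of restrictions to $S$ of unconstrained sweep maps of norm at most $1$. This set is convex.

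Any array of values close enough to $\tilde z|_S$ is the restriction of a Lipschitz map $z'$ with $\|z'\|\le\frac23$ and $\alpha\cdot z'>0$. Mollifying $z'\circ\pi_\Delta$ approximates $z'$ uniformly by smooth maps with the same two properties. By the proof of Theorem 2(a), each of these is a limit in $\|\cdot\|$ of unconstrained sweep maps, which eventually have norm at most $1$.

Hence $\tilde z|_S$ is interior to the closure of $\mathcal K$. A finite-dimensional convex set contains the interior of its closure, so $\tilde z|_S\in\mathcal K$. Lemma 1 proves the claim.

Now take a tuner that uses at most $q$ rollouts on the class, and answer its queries with $\tilde z$. Each answer costs one evaluation of $\Phi$. By the claim, every finite transcript also arises from a task in the class, so the tuner stops within $q$ queries. Applying the claim to the queries together with the output $\alpha$ shows that $\tilde z(\alpha)\ge-\varepsilon\mathbf 1$. With $r=r(\alpha)$, this implies
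$$(\beta-\alpha)\cdot r\ \ge\ -2\varepsilon/\theta\qquad\text{for all }\beta\in\Delta .$$

If $r\ne0$, choose $\beta=\Phi(\pi_\Omega\alpha)-\kappa r/|r|\in\Delta$. The left side becomes $-|r|^2-\kappa|r|$. In all cases, then, $|r|\le2\varepsilon/(\theta\kappa)$. Since $\pi_\Omega$ is nonexpansive,
$$|\pi_\Omega\alpha-\Phi(\pi_\Omega\alpha)|\le|r|=O(\varepsilon).$$
Fact 3 now gives $q=\Omega(\varepsilon^{1-d})$, where $\Omega(\cdot)$ is the usual asymptotic notation. ∎

*Remark 3.* For $M=2$ and $\|z\|\le1$, bisection needs only $O(\log(1/\varepsilon))$ rollouts. By (4), $z_1(e_1)\ge0$, $z_2(e_2)\ge0$, and some component of $z$ is nonnegative at every midpoint. One can therefore keep halving an interval with $z_1\ge0$ at one end and $z_2\ge0$ at the other. A third objective raises the worst-case count to $\Theta(1/\varepsilon)$.

## 4 Examples

Both examples have two objectives. They are the unconstrained tasks that Lemma 1 produces from two scalar blocks, with any $N\ge4$.

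**The constraints (3) can block an improvement that weights achieve.** Let
$$f_1=|y|^2-4y_1-2y_2,\qquad f_2=|y|^2+2y_1+4y_2 .$$
With equal weights the sweep gives $y=(\frac12,-\frac12)$, and both objectives fall by $\frac12$. By (5), this trajectory minimizes $V_1+V_2$, so it is Pareto optimal.

Under (3), the left side of (6) is at most $V^0$. If the past inputs are zero, then $y$ has at most one nonzero coordinate. For such $y$, the inequality $f(y)\le0$ forces $y=0$, and (6) then forces all other planned inputs to vanish. So MO-LMPC reproduces the strictly dominated initial trajectory forever, for every $\alpha$.

The statement in [2, Theorem 3] that fixed points are Pareto optimal therefore needs an additional hypothesis. Its proof passes from optimality at the horizon in use to optimality at every horizon, and that step fails here. The non-increase guarantee of [2] is unaffected.

**The weights must be allowed to change between iterations.** For small $\tau>0$, take $\mu=\frac12$ and
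$$f_1=|y|^2+2\tau y_1y_2-2y_1-2y_2,\qquad f_2=f_1+4y_1 .$$
Use the same $\alpha$ in two iterations, and put $a=\alpha_1-\alpha_2$. The first iteration gives $y'=(a,1-\tau a)$, with $f_2(y')=a^2+2a-(1-\tau a)^2$. If $a\ge\frac12$, the second objective increases.

Suppose that $a<\frac12$. The minimizer of $\alpha\cdot f$ is
$$y^\star=\frac{(a-\tau,\ 1-\tau a)}{1-\tau^2}=y'-(\tau,0)+O(\tau^2),$$
where all error terms are uniform in $a$. At time $0$ of iteration 2, the inputs corresponding to $(y_1^\star,y_2')$ reach the stored state $x^1_N$. They form a plan with weighted cost $\alpha\cdot(V^0+f(y^\star))+O(\tau^4)$.

By (4), the closed loop has no larger weighted cost. By (5) and strong convexity, its group $\xi_0=(1,y)$ then satisfies $y=y^\star+O(\tau^2)$. Therefore
$$V^2_1-V^1_1\ \ge\ f_1(y)-f_1(y')=2(1-a)\tau+O(\tau^2)>0 .$$
For small $\tau$, every constant $\alpha$ thus increases some objective within two iterations. This proves the remark in [2, Section 4] for weights shared by all iterations.

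## 5 Conclusion

This paper examined how rarely the trade-off between objectives can be revised without losing the non-increase guarantee of MO-LMPC. One weight vector for all iterations can fail. One weight vector per iteration always suffices under Assumptions 1 and 2. Finding it is PPAD-hard for linear-quadratic tasks, and for fixed $M\ge3$ a deterministic black-box search takes $\Theta(\varepsilon^{2-M})$ rollouts in the worst case over normalized unconstrained tasks. Constraints imposed at every step, as in [2], avoid this search but can stop at a dominated trajectory.

Our lower bounds use plants of growing dimension. It remains open whether the search is hard when the horizon is fixed and no state or input constraint is active.

## References

1. U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," arXiv:1702.07064, 2017.
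2. S. H. Nair, C. Vallon, and F. Borrelli, "Multi-objective learning model predictive control," arXiv:2405.11698, 2024.
3. U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Trans. Automat. Control*, vol. 68, 2023. arXiv:2010.15153.
4. A. Bemporad and D. Muñoz de la Peña, "Multiobjective model predictive control," *Automatica*, vol. 45, 2009.
5. L. Grüne and M. Stieler, "Multiobjective model predictive control for stabilizing cost criteria," *Discrete Contin. Dyn. Syst. B*, vol. 24, 2019.
6. G. Eichfelder, L. Grüne, L. Krügel, and J. Schießl, "Relaxed dissipativity assumptions and a simplified algorithm for multiobjective MPC," arXiv:2202.08560, 2022.
7. M. Herrmann-Wicklmayr and K. Flaßkamp, "Individual minima-informed multi-objective model predictive control for fixed point stabilization," arXiv:2510.23454, 2025.
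8. A. Jadbabaie, D. Shah, and S. R. Sinclair, "Multi-objective LQR with linear scalarization," arXiv:2408.04488, 2024.
9. M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. Automat. Control*, vol. 53, 2008.
10. A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. Automat. Control*, vol. 60, 2015.
11. D. Gale, "The law of supply and demand," *Math. Scand.*, vol. 3, 1955.
12. T. Negishi, "Welfare economics and existence of an equilibrium for a competitive economy," *Metroeconomica*, vol. 12, 1960.
13. H. Sonnenschein, "Do Walras' identity and continuity characterize the class of community excess demand functions?," *J. Econom. Theory*, vol. 6, 1973.
14. R. R. Mantel, "On the characterization of aggregate excess demand," *J. Econom. Theory*, vol. 7, 1974.
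15. G. Debreu, "Excess demand functions," *J. Math. Econom.*, vol. 1, 1974.
16. A. Mas-Colell, "On the equilibrium price set of an exchange economy," *J. Math. Econom.*, vol. 4, 1977.
17. H. Uzawa, "Walras' existence theorem and Brouwer's fixed-point theorem," *Economic Studies Quarterly*, vol. 13, 1962.
18. C. H. Papadimitriou and M. Yannakakis, "An impossibility theorem for price-adjustment mechanisms," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.
19. B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.
20. X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, no. 3, 2009.
21. X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," *J. ACM*, vol. 55, no. 3, 2008.
22. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.
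23. R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
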